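# The Exact Price of Unknown Learning Curves in Multi-group Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide a sampling budget among $K$ regression problems whose learning curves are unknown. The benchmark is an oracle that knows all coefficients and noise levels, and chooses both the allocation and a shrinkage estimator for each group. When only variances are unknown, the corresponding oracle can be matched to first order under every $p$-norm of the group errors. We determine what happens when the complexity of each group is unknown as well. For every monotone norm, the minimax ratio to the oracle converges to the value of an explicit finite-dimensional game. This value is $1$ exactly when the norm is a weighted sum. It is $2\sqrt K/(\sqrt K+1)$ for the worst-group error, and for the $p$-norm its limit as $K\to\infty$ is given by a scalar equation. The upper bound is a dimension-free, finite-sample oracle inequality that assumes no parametric form for the curves. The lower bound holds in Gaussian linear models, even with known variances and with contexts revealed before the group is chosen.

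## 1 Introduction

We consider a decision maker who spends $T$ samples on $K$ groups in order to estimate a regression function in each. Wei, Zhong and Li (2025) argue that such problems need no dedicated exploration. The optimal allocation samples every group often, and those samples reveal the allocation. Their analysis uses the fact that the error of group $k$ is a known multiple of $\sigma_k^2/n_k$, so that one number per group has to be learned.

With many features, the error no longer has this form. One group may be described by ten coefficients and another by ten thousand, and a good estimator fits more of them as its sample grows. Each group then has its own unknown *learning curve*. Can the oracle allocation still be matched, and if not, what does our ignorance cost? We answer both questions exactly. A small pilot reveals each curve up to an additive constant, and no algorithm can learn that constant.

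**Literature Review.** Allocation under unknown variances was studied by Antos et al. (2010), Carpentier et al. (2011) and Aznag et al. (2023, 2026). Riquelme et al. (2017) and Wei et al. (2025) treat linear models. The closest work with unknown complexity is Locatelli et al. (2019), who obtain minimax rates for completing several matrices of unknown ranks. Their method uses adaptive confidence sets, which are unavailable in our setting (Robins and van der Vaart 2006). Cai et al. (2022) prove that greedy allocation is optimal for a linear utility when the curves are concave, have no cross-group effects, and their marginal gains are given. Appendix A credits the tools we use.

**Contributions.** First, we identify the exact asymptotic competitive ratio for every monotone norm. In particular, first-order optimality survives for the total error and for no other norm. Second, we evaluate the ratio for the maximum norm at every $K$, and for every $p$-norm as $K\to\infty$. Third, we give a three-phase algorithm that attains the ratio, with a square-root remainder that is necessary up to logarithmic factors.

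## 2 Problem Setup

There are $K\ge2$ groups and a budget $T\ge3$. In each round the decision maker selects a group $k$ and receives an independent pair $(c,X)$ with
$$X=\beta_k^\top c+\eta,\qquad \mathbb E[cc^\top]=I_d,\qquad \mathbb E[\eta\mid c]=0,\qquad \mathbb E[\eta^2\mid c]=\sigma_k^2>0 .$$
Both $\beta_k$ and $\sigma_k$ are unknown. We allow $d=\infty$ with $\beta_k\in\ell_2$, which covers nonparametric regression in an orthonormal basis. A known context covariance can be removed by whitening, in which case the error below is the excess prediction error. We write $\|\cdot\|$ for the Euclidean norm and $\Sigma_1=\sum_k\sigma_k$. Operations on vectors in $\mathbb R^K$ are coordinatewise.

**Assumption 2.1.** For a known $\kappa\ge4$, every group $k$ and every coordinate $i$,
$$\mathbb E[X^4]\le\kappa^2\sigma_k^4,\qquad \mathbb E[X^2cc^\top]\preceq\kappa\sigma_k^2I,\qquad \mathbb E[c_i^2cc^\top]\preceq\kappa I .$$

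The assumption implies $\|\beta_k\|^2\le\kappa\sigma_k^2$. It holds with $\kappa=4$ for Gaussian contexts and noise when $\|\beta_k\|\le\sigma_k$. It also holds for a uniformly bounded basis if the regression function is bounded by a multiple of $\sigma_k$ and the noise has bounded kurtosis.

Let $\Phi$ be a norm on $\mathbb R^K$ that is monotone: $0\le u\le u'$ implies $\Phi(u)\le\Phi(u')$. We normalize $\Phi(e_k)=1$, since weights can be absorbed by rescaling the outcomes. An algorithm $\pi$ uses at most $T$ samples, outputs $\hat\beta_1,\dots,\hat\beta_K$, and has loss
$$R(\pi)=\Phi\Big(\big(\mathbb E\|\hat\beta_k-\beta_k\|^2\big)_{k\le K}\Big).$$

The learning curve of group $k$ is the risk of its best ordered shrinkage rule:
$$r_k(n)=\min_{1\ge w_1\ge w_2\ge\dots\ge0}\ \sum_i\Big[(1-w_i)^2\beta_{k,i}^2+w_i^2\frac{\sigma_k^2}{n}\Big].\tag{1}$$
The family includes truncation, Pinsker weights and ridge weights with increasing penalties. The choice $w\equiv1$ gives $d\sigma_k^2/n$, which is the contextual objective of Wei et al. up to a common factor.

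Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\Delta^\circ$ be its strictly positive part. The oracle value is
$$R^*=\inf_{y\in\Delta^\circ}\Phi\big(r_1(Ty_1),\dots,r_K(Ty_K)\big).$$

### 2.1 The offset game

**Definition 2.2.** The *price* of $\Phi$ is
$$V(\Phi)=\sup_{v>0}\ \min_{x\in\Delta^\circ}\ \sup_{a\ge0,\ y\in\Delta^\circ}\ \frac{\Phi(v/x+a)}{\Phi(v/y+a)} .\tag{2}$$

This is the classical allocation problem with known variances $v$, except that each error carries an offset $a_k$ seen only by the competitor $y$. The minimum is attained, because its objective is lower semicontinuous and diverges at the boundary of $\Delta$.

Let $\mathcal M_T$ be the set of instances that satisfy Assumption 2.1 and
$$\sum_{i>\sqrt T}\beta_{k,i}^2\le\frac{\sigma_k^2}{\log T}\quad\text{for all }k,\qquad\qquad R^*\ge\frac{\Sigma_1^2\log^{10}T}{T}.$$
The first condition holds eventually under any positive Sobolev smoothness. The second asks that the problem be slightly harder than estimating one mean per group under the total error.

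**Theorem 2.3.** *Fix $K$, $\Phi$, $\kappa$ and $\alpha\in(0,1/2]$, and let $T^\alpha\le d\le\infty$. Then*
$$\lim_{T\to\infty}\ \inf_\pi\ \sup_{\mathcal M_T}\ \frac{R(\pi)}{R^*}=V(\Phi).$$

The next theorem evaluates the price. Write $V_{p,K}$ for the price of the $p$-norm on $\mathbb R^K$.

**Theorem 2.4.**

*(a) We have $1\le V(\Phi)\le2$. Moreover, $V(\Phi)=1$ if and only if $\Phi(u)=\sum_ku_k$ for all $u\ge0$.*

*(b) For every $K\ge2$,*
$$V_{\infty,K}=\frac{2\sqrt K}{\sqrt K+1}.$$

*(c) For $1<p<\infty$, the equation*
$$\frac{\xi^{p+1}}{(p+1)\xi-p}=\bigg[1+\frac{p-1}{p}\Big(\frac{\xi^{p+1}}{p^2}\Big)^{\frac1{p-1}}\bigg]^{p-1}\tag{3}$$
*has a unique root $\xi\in(\frac p{p+1},1)$. Let $V_p^{\,p}$ be the common value of the two sides. Then $V_{p,K}\le V_p$ for all $K$, and $V_{p,K}\to V_p$ as $K\to\infty$.*

For example, $V_2=\sqrt{(22+2\sqrt{13})/27}\approx1.04$ and $V_{10}\approx1.42$, while $V_p\to2$ as $p\to\infty$. Unknown curves therefore cost nothing for the total error, about four percent for the Euclidean norm, and almost a factor of two for the worst of many groups.

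## 3 Forecast-and-Commit Algorithm

Fix an accuracy $\varepsilon>0$. Let $\ell$ be the smallest odd integer that is at least $12\log_2T$, and put
$$m_0=\Big\lfloor\frac{\varepsilon T}{K}\Big\rfloor,\qquad d_0=\Big\lfloor\frac{\varepsilon^3T}{K\log T}\Big\rfloor,\qquad \bar d=\min\{d,T^2\},\qquad T'=(1-4\varepsilon)T .$$
Partition $\{1,\dots,\bar d\}$ into consecutive blocks, where the block starting at $i$ ends at $\min\{\lfloor(1+\varepsilon)i\rfloor,\bar d\}$. When a sample is split into equal batches, the remainder is discarded.

**Algorithm 1.**

*Phase 1: Estimate the noise levels.*

1. Draw $m_0$ samples from each group $k$ and split them into $\ell$ batches.
2. Let $\hat M_k$ be the median of the batch means of $X^2$. For $i\le\min\{d,d_0\}$, let $\tilde\beta_{k,i}$ be the median of the batch means of $Xc_i$. Set the other coordinates of $\tilde\beta_k$ to zero.
3. Set $\hat\sigma_k^2=\hat M_k-\|\tilde\beta_k\|^2$. If some $\hat\sigma_k^2\le0$, output zero for every group and stop.

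*Phase 2: Forecast the curves.*

4. Draw $m_k=m_0+\lfloor\varepsilon T\hat\sigma_k/\sum_l\hat\sigma_l\rfloor$ new samples from group $k$ and split them into $\ell$ pairs of batches.
5. For each block $B$ and each pair, take the inner product of the two batch means of $(Xc_i)_{i\in B}$. Let $\hat E_{k,B}$ be the median over pairs.
6. Set
$$W_{k,B}=\frac{96\kappa\ell\hat\sigma_k^2\sqrt{|B|}}{\varepsilon m_k},\qquad L_{k,B}=\frac{(\hat E_{k,B}-W_{k,B})_+}{1+\varepsilon},\qquad \hat r_k(n)=\sum_B\frac{L_{k,B}\,\hat\sigma_k^2|B|}{nL_{k,B}+\hat\sigma_k^2|B|}.$$

*Phase 3: Allocate and estimate.*

7. With $\rho_k(x_k)=\hat r_k(T'x_k)$, choose $x\in\Delta$ such that
$$\Phi(\rho(x)+a)\le V(\Phi)\,\Phi(\rho(y)+a)\qquad\text{for all }a\ge0,\ y\in\Delta.\tag{4}$$
8. Draw $n=\lfloor T'x_k\rfloor+1$ new samples from group $k$. Output $\hat\beta_{k,i}=0$ for $i>\bar d$, and for $i\in B$ output
$$\hat\beta_{k,i}=\frac{nL_{k,B}}{nL_{k,B}+\hat\sigma_k^2|B|}\Big[\tilde\beta_{k,i}+\frac1n\sum_{s=1}^nc_{s,i}\big(X_s-\tilde\beta_k^\top c_s\big)\Big].\tag{5}$$

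The quantity $L_{k,B}$ is a lower confidence bound on $\sum_{i\in B}\beta_{k,i}^2$. Its width grows like $\sqrt{|B|}$, whereas the variance from fitting the block grows like $|B|$. This gap lets the pilot assess blocks that it is far too small to fit.

### 3.1 Analysis of Algorithm 1

Below, $C$ and $\varepsilon_0$ are positive constants that depend only on $\kappa$. In addition to Assumption 2.1, we assume
$$\varepsilon\le\varepsilon_0,\qquad T\ge K\varepsilon^{-3}\log T,\qquad \sum_{i>d_0}\beta_{k,i}^2\le\varepsilon\sigma_k^2\quad\text{for all }k.\tag{6}$$
The algorithm then uses at most $3\varepsilon T+T'+K\le T$ samples. Put $\Lambda=\varepsilon^{-5/2}\log^{3/2}T$. Let $q_k(n)$ be the mean squared error of (5) with $n$ samples, conditional on Phases 1 and 2.

**Lemma 3.1.** *With probability at least $1-T^{-8}$, the algorithm does not stop in step 3, and there are offsets $a_k\ge0$, depending on the instance and the pilot but not on $n$, such that for every $k$*
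$$q_k(n)\le(1+C\varepsilon)\,\hat r_k(n)+a_k\qquad(n=1,2,\dots),\tag{7}$$
$$\hat r_k(n)+a_k\le(1+C\varepsilon)\,r_k(n)+C\Lambda\frac{\Sigma_1}{T}\sqrt{n\,r_k(n)}\qquad(0<n\le T).\tag{8}$$

The game (2) involves only curves of the form $v_k/x_k$. The next lemma shows that these are the hardest ones. It applies to the forecasts, so step 7 is always feasible.

**Lemma 3.2.** *Let each $\rho_k:[0,1]\to[0,\infty)$ be continuous and nonincreasing. Suppose that either $\rho_k\equiv0$, or $\rho_k>0$ and $1/\rho_k$ is concave. Then some $x\in\Delta$ satisfies (4). For the $p$-norm with $1<p<\infty$, every minimizer of $\Phi(\rho(x))$ satisfies (4) with $V_p$ in place of $V(\Phi)$.*

**Theorem 3.3.** *Under Assumption 2.1 and (6), Algorithm 1 satisfies*
$$R(\pi)\le(1+C\varepsilon)\,V(\Phi)\,R^*+C\Lambda\sqrt{R^*\cdot\frac{\Sigma_1^2}{T}}+C\,\frac{\Sigma_1^2}{T^2}.$$

Three remarks follow. First, the constants do not depend on $d$, $K$, $\Phi$ or the ratios of the variances. Second, for a $p$-norm one can replace step 7 by plain minimization of the forecast loss, and the theorem then holds with $V_p$. Third, (7) and (8) show that the estimator (5) attains the oracle's curve at any given sample size, up to the remainder. The factor $V(\Phi)$ is therefore due to allocation alone.

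## 4 Lower Bounds

Call an instance *Gaussian* if $c\sim\mathcal N(0,I_d)$ and the noise is Gaussian and independent of $c$.

**Theorem 4.1.** *In the setting of Theorem 2.3, every sequence of algorithms $\pi_T$ satisfies*
$$\liminf_{T\to\infty}\ \sup\frac{R(\pi_T)}{R^*}\ge V(\Phi),$$
*where the supremum is over the Gaussian instances in $\mathcal M_T$. This remains true if the algorithms know the variances and see each context before choosing the group.*

The construction hides each offset in a block with many more than $D^2$ coordinates, where $D$ is the number of coefficients the oracle fits. It uses only $T^\alpha$ coordinates, so it applies in the regime $d\ll T$ of Wei et al. The competitor in the proof uses truncation only. Theorem 2.3 thus gives the same constant for an oracle restricted to truncation.

The next result concerns the remainder in Theorem 3.3, under the protocol of Section 2.

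**Theorem 4.2.** *Let $D$ be an integer with $1\le D\le\min\{d,T/K\}$. For every algorithm there is a Gaussian instance with $\sigma_k=1$, $\|\beta_k\|\le1$ and all coefficients supported on the first $D$ coordinates, such that*
$$R^*\le\frac DT\qquad\text{and}\qquad R(\pi)\ge\frac1{2560}\sqrt{\frac DT\cdot\frac{\Sigma_1^2}{T}} .$$

For fixed $\varepsilon$, the square-root term is therefore optimal up to logarithms. In particular, no bounded ratio is possible when $R^*\ll\Sigma_1^2/T$, so the second condition defining $\mathcal M_T$ has the right order up to logarithms.

## 5 Conclusion and Discussions

Unknown variances are free to first order under every $p$-norm, but unknown learning curves are free only under the total error. Allocating for a sum requires only the gain from further samples, and a pilot can forecast that gain. Every other norm also depends on which groups have large errors, which the data cannot determine. The game (2) measures the resulting loss exactly.

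Our results assume ordered features, a known context covariance and a bounded signal-to-noise ratio. We have not optimized the powers of $\varepsilon$ and $\log T$, and for fixed $d$ our remainder is larger than those of the parametric literature. For $1<p<\infty$ and fixed $K$, we have the formula (2) but no closed form. The exact price for sparse models, where the features have no order, remains open.

## A Related Work

**Signal strength.** The squared norm of $D$ regression coefficients can be estimated from about $\sqrt D$ samples (Dicker 2014; Verzelen and Gassiat 2018; Kong and Valiant 2018). Kong and Valiant propose this as a way to value data before collecting it. Step 5 is a median-of-means version (Nemirovsky and Yudin 1983) of such estimators.

**Shrinkage and pilots.** Imitating the best monotone weights by shrinkage over slowly growing blocks goes back to Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001). The pilot-then-commit design follows Wei et al. (2025), who also use lower confidence bounds in allocation.

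**Confidence sets.** Diffuse signals are the classical obstruction to adaptive confidence balls (Li 1989; Robins and van der Vaart 2006; Bull and Nickl 2013). Lemma D.1 is the standard mixture calculation behind it (Ingster and Suslina 2003). To our knowledge, the reduction of allocation to the game (2) and the evaluation of that game are new.

## B Proof of Section 2

### B.1 Proof of Theorem 2.3

Take $\varepsilon=1/\log T$. For large $T$ we have $d_0\ge\sqrt T$, so (6) holds on $\mathcal M_T$. Since $\Lambda=\log^4T$, Theorem 3.3 gives $R(\pi)/R^*\le V(\Phi)+C/\log T$. Theorem 4.1 gives the matching lower bound. ∎

### B.2 Proof of Theorem 2.4(a)

Taking $y=x$ shows $V\ge1$. If $x$ minimizes $\Phi(v/x)$, then
$$\Phi(v/x+a)\le\Phi(v/y)+\Phi(a)\le2\Phi(v/y+a).$$
If $\Phi$ is the sum, the middle expression equals $\Phi(v/y+a)$, so $V=1$.

Conversely, suppose $V=1$ and take $v=\mathbf 1$. Then a single $x\in\Delta^\circ$ minimizes $y\mapsto\Phi(1/y+a)$ for every $a\ge0$. Let $u>0$ be a point where $\Phi$ is differentiable. By homogeneity, $\Phi$ has the same gradient at $tu$ for all $t>0$. Choose $t$ so large that $a=tu-1/x\ge0$. The Lagrange condition at $x$ shows that $\nabla\Phi(u)$ is proportional to $x^2$.

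Euler's identity now gives $\nabla\Phi(u)=\Phi(u)\,x^2/\langle x^2,u\rangle$. Hence the locally Lipschitz function $\Phi(u)/\langle x^2,u\rangle$ has zero gradient almost everywhere on the open orthant, and is constant. So $\Phi$ is linear on the orthant, and the normalization makes it the sum. ∎

### B.3 Proof of Theorem 2.4(b)

Put $s=\sqrt K$ and $t=(s-1)/(s+1)$, so that the claimed value is $1+t$.

*Lower bound.* Take $v=\mathbf 1$. Any $x$ has a coordinate $x_k\le1/K$. Let $a=Ke_k$, $y_k=1/s$, and $y_l=1/(K+s)$ for $l\ne k$. Then $y\in\Delta^\circ$. The numerator in (2) is at least $2K$ and the denominator is $K+s$, so the ratio is at least $1+t$.

*Upper bound.* Scale $v$ so that $\sum_kv_k=1$, and define
$$\phi(\lambda)=\frac{\lambda}{\big(\sqrt\lambda+\sqrt{t(1-\lambda)}\big)^2}.$$
For $y\in\Delta^\circ$, the number $M=\max_lv_l/y_l$ is at least $(1-v_k)/(1-y_k)$ for every $k$. By Cauchy–Schwarz,
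$$\frac{v_k}{y_k}+tM\ge\frac{v_k}{y_k}+\frac{t(1-v_k)}{1-y_k}\ge\frac{v_k}{\phi(v_k)}.$$
Thus any $x\ge\phi(v)$ satisfies $\max_k(v_k/x_k+a_k)\le(1+t)\max_k(v_k/y_k+a_k)$.

It remains to show $\sum_k\phi(v_k)\le1$. The function $\phi$ is an increasing bijection of $[0,1]$, with inverse
$$\psi(z^2)=\frac{tz^2}{Q(z)},\qquad Q(z)=tz^2+(1-z)^2 .$$
So it suffices to prove $\sum_k\psi(x_k)\ge1$ on $\Delta$.

Differentiation gives $\psi'(z^2)=t(1-z)/Q(z)^2$. With $\omega=1-z$,
$$\frac{Q(z)}{\sqrt\omega}=t\omega^{-1/2}-2t\omega^{1/2}+(1+t)\omega^{3/2},$$
which is strictly convex in $\omega$. Hence $\psi$ is strictly convex up to some point and strictly concave after it. At a minimizer of $\sum_k\psi(x_k)$, the coordinates in the closed convex region are equal, and at most one coordinate lies beyond it. We may therefore take
$$x=(z^2,\dots,z^2,\zeta^2),\qquad z\le1/s\le\zeta,\qquad(s^2-1)z^2+\zeta^2=1.$$
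If $z=0$, the sum equals $1$. Otherwise put $u=1/z-1$ and $u'=1/\zeta-1$, so that $u\ge u'>0$. The identity $t-Q(z)=\frac2{s+1}(1-z)(sz-1)$ gives
$$\psi(z^2)-z^2=\frac2{s+1}\cdot\frac{s^2z^2-1}{h(u)},\qquad h(u)=u^2+(s+1)u+t+\frac{s-1}u,$$
and likewise for $\zeta$ and $u'$. Since $\sum_k(s^2x_k-1)=0$,
$$\sum_k\psi(x_k)-1=\frac{2(s^2\zeta^2-1)}{s+1}\Big(\frac1{h(u')}-\frac1{h(u)}\Big).$$
Finally,
$$h(u)-h(u')=(u-u')\Big(u+u'+s+1-\frac{s-1}{uu'}\Big)\ge0,$$
because
$$uu'(u+s+1)=\frac{(s^2-1)(1-z)(1+sz)}{\zeta(1+\zeta)}\ge\frac{(s^2-1)\zeta}{1+\zeta}\ge s-1 .$$
Here we used $(1-z)(1+sz)\ge1-z^2\ge\zeta^2$ and $\zeta\ge1/s$. ∎

### B.4 Proof of Theorem 2.4(c)

On $(\frac p{p+1},1)$, the left side of (3) decreases from $\infty$ to $1$. The right side increases and exceeds $1$. So the root exists and is unique. Put
$$P=V_p^{\,p},\qquad\nu=P^{1/(p-1)},\qquad\lambda=pP/\xi^{p+1}.$$
The right side of (3) shows that $1<\nu<p$ and
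$$\Big(\frac\nu{\nu-1}\Big)^{p-1}\frac{(p-1)^{p-1}}{p^p}=\lambda .$$
We claim that
$$(1+a)^p\le P(1/u+a)^p+\lambda(u-1)\qquad\text{for all }a\ge0,\ u>0.\tag{9}$$

If $u\le1$, then $P(1/u+a)^p-(1+a)^p$ increases in $a$, so it suffices to take $a=0$. The convex function $Pu^{-p}+\lambda(u-1)$ is minimized at $u=\xi$. Its value there is $1$, by the left side of (3).

If $u>1$, convexity gives
$$(1+a)^p\le\nu^{p-1}(1/u+a)^p+\Big(\frac\nu{\nu-1}\Big)^{p-1}(1-1/u)^p .$$
Moreover,
$$(1-1/u)^p=(u-1)\cdot\frac1u\Big(1-\frac1u\Big)^{p-1}\le(u-1)\frac{(p-1)^{p-1}}{p^p}.$$
This proves (9). Equality holds at $(u,a)=(\xi,0)$ and at $(u,a)=(p,a^*)$, where $a^*=\frac{p-\nu}{p(\nu-1)}>0$.

*Upper bound.* Choose $x_k\propto v_k^{p/(p+1)}$, so that $(v_k/x_k)^p\propto x_k$. Apply (9) with $u=y_k/x_k$ and $a=a_kx_k/v_k$, multiply by $(v_k/x_k)^p$, and sum over $k$. The terms with $\lambda$ cancel because $\sum_k(y_k-x_k)=0$. Hence $V_{p,K}\le V_p$.

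*Lower bound.* Take $v=\mathbf 1/K$. The objective of the minimum in (2) is convex and symmetric in $x$, so the uniform $x$ is optimal. Let $\delta\in(0,1)$ solve $\delta p+(1-\delta)\xi=1$. Give $\lfloor\delta K\rfloor$ groups the offset $a^*$ and the share $y_k=p/K$. Give the others offset $0$ and a share of at least $\xi/K$. Then
$$\liminf_{K\to\infty}V_{p,K}^{\,p}\ge\frac{\delta(1+a^*)^p+1-\delta}{\delta(1/p+a^*)^p+(1-\delta)\xi^{-p}}=P,$$
by averaging the two equality cases of (9). ∎

## C Proof of Section 3

We use two facts about the median of $\ell$ independent variables $Y_j$ with mean $\mu$ and variance at most $s^2$:
$$\mathbb P(|\mathrm{med}-\mu|>4s)\le2^\ell16^{-\ell/2}=2^{-\ell},\qquad \mathrm{med}^2\le\frac2\ell\sum_jY_j^2.\tag{10}$$
The first follows from Chebyshev's inequality and a union bound over the subsets containing more than half of the indices. The second holds because at least half of the $|Y_j|$ are at least $|\mathrm{med}|$.

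### C.1 Proof of Lemma 3.1

The algorithm computes at most $T^4$ medians. Apply (10) to each, conditioning on Phase 1 for those in Phase 2. With probability at least $1-T^{-8}$, all of them are within $4s$ of their targets. We work on this event and drop the index $k$, writing $m=m_k$. By (6), $m\ge m_0\ge2\ell$ when $\varepsilon_0$ is small.

*Phase 1.* Assumption 2.1 gives
$$|\hat M-\mathbb EX^2|\le C\sigma^2\sqrt{\ell/m_0}\le C\varepsilon\sigma^2,\qquad\sum_{i\le d_0}(\tilde\beta_i-\beta_i)^2\le C\sigma^2\frac{d_0\ell}{m_0}\le C\varepsilon^2\sigma^2 .$$
We have $\mathbb EX^2=\sigma^2+\|\beta\|^2$ and $\|\beta\|^2\le\kappa\sigma^2$. Together with the tail condition in (6), this yields
$$|\hat\sigma^2-\sigma^2|\le C\varepsilon\sigma^2,\qquad\|\tilde\beta-\beta\|^2\le C\varepsilon\sigma^2.\tag{11}$$
In particular $\hat\sigma^2\ge\sigma^2/2$ and $m\ge\varepsilon T\sigma/(2\Sigma_1)$.

*Phase 2.* Let $E_B=\sum_{i\in B}\beta_i^2$, and let $b\ge m/(4\ell)$ be the batch size. The vector $(Xc_i)_{i\in B}$ has mean $\beta_B$ and covariance $S\preceq\kappa\sigma^2I$. Each inner product in step 5 therefore has mean $E_B$ and variance
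$$\frac{2\beta_B^\top S\beta_B}b+\frac{\operatorname{Tr}(S^2)}{b^2}\le\frac{2\kappa\sigma^2E_B}b+\frac{\kappa^2\sigma^4|B|}{b^2}.$$
By the inequality of arithmetic and geometric means,
$$|\hat E_B-E_B|\le\varepsilon E_B+\frac{8\kappa\sigma^2}{\varepsilon b}+\frac{4\kappa\sigma^2\sqrt{|B|}}b\le\varepsilon E_B+W_B .$$
It follows that $L_B\le E_B\le(1+3\varepsilon)L_B+3W_B$. Define
$$a_B=\big(E_B-(1+3\varepsilon)L_B\big)_+,\qquad a=\sum_Ba_B+\sum_{i>\bar d}\beta_i^2 .$$
Then
$$L_B+a_B\le E_B\le(1+3\varepsilon)L_B+a_B,\qquad a_B\le3W_B.\tag{12}$$
Note also that
$$\hat r(n)=\min_{(w_B)}\sum_B\Big[(1-w_B)^2L_B+w_B^2\frac{\hat\sigma^2|B|}n\Big],\tag{13}$$
and that the weights $\hat w_B$ used in (5) attain this minimum.

*Proof of (7).* Given the pilot, the bracket in (5) is unbiased for $\beta_i$. Its variance is at most
$$\frac1n\mathbb E\big[c_i^2(X-\tilde\beta^\top c)^2\big]\le\frac{\sigma^2+\kappa\|\tilde\beta-\beta\|^2}n,\tag{14}$$
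which is at most $(1+C\varepsilon)\hat\sigma^2/n$ by (11). Hence
$$q(n)\le\sum_B\Big[(1-\hat w_B)^2E_B+(1+C\varepsilon)\hat w_B^2\frac{\hat\sigma^2|B|}n\Big]+\sum_{i>\bar d}\beta_i^2 .$$
Now (12) and (13) give (7).

*Proof of (8).* Let $w$ attain the minimum in (1). Then
$$\sigma^2\|w\|^2\le n\,r(n)\le T\|\beta\|^2\le\kappa\sigma^2T.$$
By monotonicity, $w_i\le\sqrt{\kappa/T}\le C\varepsilon$ for $i>T^2$.

Let $\bar w_B=\max_{i\in B}w_i$. If exactly $j$ of the $w_i^2$ exceed a given level, then the blocks with $\bar w_B^2$ above that level lie in $[1,(1+\varepsilon)j]$. Integrating over the level gives $\sum_B\bar w_B^2|B|\le(1+\varepsilon)\|w\|^2$. Therefore, by (11), (12) and (13),
$$(1+C\varepsilon)\,r(n)\ge\sum_B\Big[(1-\bar w_B)^2E_B+\bar w_B^2\frac{\hat\sigma^2|B|}n\Big]+\sum_{i>\bar d}\beta_i^2\ge\hat r(n)+a-6\sum_B\bar w_BW_B .$$
There are $J\le C\varepsilon^{-1}\log T$ blocks. By Cauchy–Schwarz and the lower bound on $m$,
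$$\sum_B\bar w_BW_B\le\frac{C\ell\sigma^2\sqrt J\,\|w\|}{\varepsilon m}\le C\Lambda\frac{\Sigma_1}T\,\sigma\|w\|\le C\Lambda\frac{\Sigma_1}T\sqrt{n\,r(n)} .$$
This proves (8). ∎

### C.2 Proof of Lemma 3.2

Write $V=V(\Phi)$, and suppose first that every $\rho_k$ is positive. Consider two sets of precision vectors:
$$F=\{\tau\ge0:\ \tau\le1/\rho(x)\text{ for some }x\in\Delta\},$$
$$A=\{\tau>0:\ \Phi(1/\tau+a)\le V\,\Phi(\rho(y)+a)\text{ for all }a\ge0,\ y\in\Delta\}.$$
We must show that they intersect.

The set $F$ is compact, and it is convex because each $1/\rho_k$ is concave. The set $A$ is convex and upward closed, and it contains $(1/\rho_k(1))_k$. It is closed, since the constraint with $a=0$ keeps each $\tau_k$ away from zero.

Suppose the sets are disjoint. Then some $v$ satisfies $\max_F\langle v,\tau\rangle<\inf_A\langle v,\tau\rangle$. Upward closedness forces $v\ge0$, and compactness of $F$ lets us perturb $v$ to be strictly positive. After scaling,
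$$\max_F\langle v,\tau\rangle<1<\inf_A\langle v,\tau\rangle .$$
For each $y\in\Delta$ we then have $\sum_kv_k/\rho_k(y_k)<1$, so some $y'\in\Delta^\circ$ satisfies $v/y'\le\rho(y)$. Let $x$ attain the minimum in (2) for this $v$. For all $a\ge0$ and $y\in\Delta$,
$$\Phi(v/x+a)\le V\,\Phi(v/y'+a)\le V\,\Phi(\rho(y)+a).$$
Thus $x/v\in A$. But $\langle v,x/v\rangle=1$, a contradiction.

If some curves vanish, replace them by a constant $\delta>0$ and take a limit point of the resulting allocations as $\delta\to0$.

For the second claim, let $x$ minimize $\sum_k\rho_k(x_k)^p$, fix $y$, and put $u_k=\rho_k(x_k)/\rho_k(y_k)$ for the nonzero curves. Concavity gives, for $t\in[0,1]$,
$$\rho_k\big((1-t)x_k+ty_k\big)\le\frac{\rho_k(x_k)}{1+t(u_k-1)} .$$
Letting $t\downarrow0$, optimality of $x$ implies $\sum_k\rho_k(x_k)^p(u_k-1)\le0$. Apply (9) with $u=u_k$ and $a=a_k/\rho_k(x_k)$, multiply by $\rho_k(x_k)^p$, and sum. The zero curves contribute $a_k^p\le V_p^{\,p}a_k^p$. ∎

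### C.3 Proof of Theorem 3.3

A nonzero forecast has the form $\hat r_k=\sum_B1/f_B$, where $f_B(n)=1/L_{k,B}+n/(\hat\sigma_k^2|B|)$ and the sum is over blocks with $L_{k,B}>0$. Each $f_B$ is positive and affine, and the map $f\mapsto(\sum_B1/f_B)^{-1}$ is concave. So $1/\hat r_k$ is concave and Lemma 3.2 applies.

On the event of Lemma 3.1, fix $y\in\Delta^\circ$, and let $q$ be the vector of conditional errors of the output. By (7), (4) and (8),
$$\Phi(q)\le(1+C\varepsilon)V\,\Phi\big(\hat r(T'y)+a\big)\le(1+C\varepsilon)V\,\Phi\big(r(T'y)\big)+C\Lambda\frac{\Sigma_1}{\sqrt T}\,\Phi\Big(\sqrt{y\,r(T'y)}\Big).$$
For $u\ge0$ and any $t>0$ we have $\sqrt{yu}\le(ty+u/t)/2$. Since $\Phi(y)\le1$, optimizing over $t$ gives $\Phi(\sqrt{yu})\le\sqrt{\Phi(u)}$. Also $r(T'y)\le r(Ty)/(1-4\varepsilon)$ by (1). Taking the infimum over $y$ bounds $\Phi(q)$ by the first two terms of the theorem.

It remains to treat the complementary event. There, either the output is zero or $\|\tilde\beta_k\|^2\le\hat M_k$. In both cases (14) shows that the conditional error of group $k$ is at most $CT^2(\sigma_k^2+\hat M_k)$. By (10), $\mathbb E\hat M_k^2\le2\kappa^2\sigma_k^4$. By Cauchy–Schwarz, this event contributes at most $C\sigma_k^2/T^2$ to the mean squared error.

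The theorem follows from Jensen's inequality for $\Phi$ and the bound $\Phi((\sigma_k^2)_k)\le\Sigma_1^2$. ∎

## D Proof of Section 4

**Lemma D.1.** *Let $1\le h\le m$ and $0\le E\le1/5$. Under $Q_0$, draw $m$ independent pairs $(c,X)$ with $c\sim\mathcal N(0,I_h)$ and $X\sim\mathcal N(0,1)$ independent. Under $Q_1$, first draw $\gamma$ uniformly from $\{\pm\sqrt{E/h}\}^h$, and add $\gamma^\top c$ to each $X$. Then*
$$\mathrm{TV}(Q_0,Q_1)\le\big(2mE/\sqrt h\big)^{1/2}.$$

*Proof.* Put $b=2mE/\sqrt h$. We may assume $b\le1$. Let $\gamma'$ be an independent copy of $\gamma$, and let $s=\langle\gamma,\gamma'\rangle$. A Gaussian integral gives
$$\mathbb E_c\exp\big((\gamma^\top c)(\gamma'^\top c)\big)=\big((1-s)^2-E^2\big)^{-1/2}\le e^{2|s|+E^2},$$
where we used $2|s|+E^2\le1/2$. Since $mE^2\le b^2/4$,
$$1+\chi^2(Q_1\|Q_0)\le e^{b^2/4}\,\mathbb Ee^{2m|s|}.$$
The variable $Z=2ms$ is a Rademacher sum with variance $b^2$. The inequality $e^{|Z|}\le|Z|+2\cosh Z-1$ gives
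$$\mathbb Ee^{|Z|}\le b+2e^{b^2/2}-1\le1+2.3b.$$
Also $e^{b^2/4}\le1+0.3b$. Hence $\chi^2\le4b$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\sqrt b$. ∎

### D.1 Proof of Theorem 4.1

*The prior.* Fix $v>0$ and set $\sigma_k^2=v_k$. Let $H=\lfloor T^\alpha\rfloor$ and $D=\lfloor T^{\alpha/3}\rfloor$. Write $\beta_k=(\theta_k,\gamma_k,0,\dots)$ with $\theta_k\in\mathbb R^D$ and $\gamma_k\in\mathbb R^{H-D}$. Given $a\ge0$, draw all these vectors independently:

- $\theta_k\sim\mathcal N\big(0,\ v_kT^{-1}\log T\cdot I_D\big)$;
- $\gamma_k$ has independent uniform signs, scaled so that $\|\gamma_k\|^2=a_kD/T$.

Let $\mathbb P_a$ be the joint law of the parameters and the data. Let $G_k$ be the Gram matrix of the first $D$ coordinates of the contexts assigned to group $k$, and put $S_k=\operatorname{Tr}(G_k)/(DT)$. Even if contexts are seen first, $\sum_kS_k$ is at most a $\chi^2_{DT}$ variable divided by $DT$. Hence $\sum_k\mathbb E_aS_k\le1$ and $\mathbb E_aS_k^2\le3$.

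Pass to a subsequence along which the worst-case ratio tends to its lower limit and $\mathbb E_0S_k\to\bar x_k$ for all $k$. Fix $\delta>0$ and define $x\in\Delta^\circ$ by $x_k\propto\bar x_k+\delta$. Then $\bar x_k+\delta\le(1+K\delta)x_k$. Now fix any $a\ge0$ and $y\in\Delta^\circ$.

*Step 1: the allocation does not respond to $a$.* Reveal all the $\theta_k$, all $T$ contexts, and the outcome of every group in every round. Subtract the contribution of $\theta_k$ from the outcomes of group $k$ and divide by $\sqrt{v_k}$. Lemma D.1 applies with $m=T$, $h=H-D$ and $E=a_kD/(v_kT)$, and its bound tends to zero.

The groups are independent given the contexts, so the total variation distance is at most the sum of these $K$ bounds. The laws of the data under $\mathbb P_a$ and $\mathbb P_0$ are therefore $o(1)$ apart. The second moment bound then gives $\mathbb E_aS_k\to\bar x_k$.

*Step 2: the error on $\theta_k$.* Reveal all the $\gamma_l$. The algorithm's choices contribute a factor to the likelihood that does not depend on the parameters. So the posterior of $\theta_k$ is Gaussian with covariance $v_k\big(\frac T{\log T}I+G_k\big)^{-1}$. Using $\operatorname{Tr}(M^{-1})\ge D^2/\operatorname{Tr}(M)$ and Jensen's inequality, every estimator satisfies, for large $T$,
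$$\mathbb E_a\|\hat\theta_k-\theta_k\|^2\ge\frac DT\cdot\frac{v_k}{1/\log T+\mathbb E_aS_k}\ge\frac DT\cdot\frac{v_k}{(1+K\delta)x_k}.$$

*Step 3: the error on $\gamma_k$.* Each coordinate equals $\pm g$, where $g^2=a_kD/(T(H-D))$. Reveal all other parameters and all outcomes. The Kullback–Leibler divergence between the two signs is $2Tg^2/v_k=o(1)$. Since $(z-g)^2+(z+g)^2\ge2g^2$ for every $z$, the Bayes risk for this coordinate is at least $g^2(1-\mathrm{TV})=(1-o(1))g^2$. Summing over coordinates gives
$$\mathbb E_a\|\hat\gamma_k-\gamma_k\|^2\ge(1-o(1))\,a_kD/T .$$

*Step 4: restriction to $\mathcal M_T$.* Let $\mathcal E$ be the event that, for every $k$, we have $\|\beta_k\|^2\le v_k$ and at least $D/2$ coordinates satisfy $\theta_{k,i}^2\ge v_k/T$. Gaussian and binomial tail bounds give $\mathbb P_a(\mathcal E^c)=e^{-\Omega(D)}$. On $\mathcal E$, Assumption 2.1 holds, and for $n\le T$,
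$$r_k(n)\ge\sum_i\frac{\beta_{k,i}^2v_k}{n\beta_{k,i}^2+v_k}\ge\frac{v_kD}{4T}.$$
Since $H\le\sqrt T$, these instances belong to $\mathcal M_T$ for large $T$.

Project each $\hat\beta_k$ onto the ball of radius $\sqrt{v_k}$. This does not increase the error on $\mathcal E$, and Steps 2 and 3 apply to the projected estimator. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(D/T)$ to its Bayes risk. Convexity and monotonicity of $\Phi$ now show that some instance in $\mathcal E$ has
$$R(\pi_T)\ge\frac{1-o(1)}{1+K\delta}\cdot\frac DT\,\Phi(v/x+a).$$
On the same instance, the allocation $Ty$ with truncation at $D$ gives $R^*\le\frac DT\Phi(v/y+a)$.

The lower limit of the worst-case ratio is therefore at least
$$\frac1{1+K\delta}\cdot\frac{\Phi(v/x+a)}{\Phi(v/y+a)}.$$
Since $x$ does not depend on $(a,y)$, we may take the supremum over $(a,y)$, and this is at least the minimum in (2) for the given $v$. Letting $\delta\to0$ and taking the supremum over $v$ completes the proof. ∎

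### D.2 Proof of Theorem 4.2

Let $\mathbb P_0$ correspond to $\beta_1=\dots=\beta_K=0$, and let $N_k$ be the number of samples drawn from group $k$. Some $k$ has $\mathbb E_0N_k\le T/K$. With $m=\lceil4T/K\rceil\le5T/K$, Markov's inequality gives $\mathbb P_0(N_k\le m)\ge3/4$.

Put $E=\sqrt D/(32m)$. Under $\mathbb P_1$, draw the first $D$ coordinates of $\beta_k$ uniformly from $\{\pm\sqrt{E/D}\}^D$, and leave all other coefficients at zero. Each of these instances has $R^*\le D/T$, because the oracle can give almost the whole budget to group $k$.

Let $A=\{\|\hat\beta_k\|^2\le E/4\}$. The event $A\cap\{N_k\le m\}$ depends on group $k$ only through its first $m$ samples. By Lemma D.1,
$$\mathbb P_1(A)\ge\mathbb P_0(A,\ N_k\le m)-\tfrac14\ge\mathbb P_0(A)-\tfrac12 .$$
So either $\mathbb P_0(A^c)\ge1/4$ or $\mathbb P_1(A)\ge1/4$. On the corresponding event, the squared error of group $k$ is at least $E/4$. Hence some instance has
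$$R(\pi)\ge\frac E{16}\ge\frac{K\sqrt D}{2560\,T},$$
which is the claim because $\Sigma_1=K$. ∎
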